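# Bayesian Propensity Score Estimation without Selection Consistency: The Role of the Probit Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse propensity score estimation for unit nonresponse is usually justified by model selection consistency. We ask how many irrelevant covariates the selected model may contain before inference fails, and find that the answer depends on the link function. Suppose that a response model is drawn from a Spike-and-Slab posterior, contains at most $k$ of $p$ irrelevant covariates, and is refitted by maximum likelihood. To leading order, the false positives shift the estimator by a constant times their likelihood ratio statistic divided by $n$. Among links with a smooth positive density, the constant vanishes identically for the probit link and for no other. With the probit link, the ordinary confidence interval is valid whenever $k\log(ep/k)=o(n^{3/4})$, without bias correction, sample splitting or an outcome model. The exponent $3/4$ is sharp, and for the other links it drops to $1/2$. The same exponents hold for non-sparse response models when the leverages concentrate.

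## 1 Introduction

A standard remedy for unit nonresponse is to weight each respondent by the inverse of an estimated response probability (Rosenbaum, 1987; Robins et al., 1994; Kim and Kim, 2007). This probability is almost always fitted by logistic or probit regression, and the choice between the two is regarded as a matter of convenience. Sang, Goh and Kim (2018) studied the propensity score (PS) estimator for a general link when most of the $p$ covariates are irrelevant. They bounded its bias by $O(p/n)$ and proposed removing the irrelevant covariates with a Spike-and-Slab prior. Their inference rests on selection consistency. For very large $p$, they suggested restricting the prior to models of size $o(n)$.

When selection is not consistent, the fitted model contains many covariates, and the existing results are discouraging. Cattaneo et al. (2019) found a first-order bias in two-step estimators once the number of included covariates reaches $\sqrt n$, and noted the consequence for inference after selection. For the logistic link, Su et al. (2023) showed that $\sqrt n$ is the threshold for the PS estimator, and gave a bias correction that works up to about $n^{2/3}$ covariates. Lin et al. (2024) reached the same range for general Z-estimators with the jackknife. Wang and Shah (2020) constructed debiased weights for response models of sparsity $o(\sqrt n/\log p)$. Results for $p$ proportional to $n$ also model the outcome (Yadlowsky, 2022; Celentano and Wainwright, 2023; Chen et al., 2024). As far as we know, it has not been asked whether the threshold depends on the link.

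Our goal is to determine the effect of false positives on the uncorrected PS estimator. We show that, for a large class of priors, the effect is proportional to an observable likelihood ratio statistic. The constant of proportionality is zero for all outcomes and covariate distributions exactly when the link is probit. The probit PS estimator therefore tolerates nearly $n^{3/4}$ false positives, although they are chosen because they fit the data. Without selection, and under a condition on the leverages, it remains valid with $o(n^{3/4})$ covariates. This exceeds the range established above for the bias-corrected and jackknife estimators.

Two earlier observations are related to this cancellation. The ratio $G''/G'$ that governs our constant appears in the bias formula of Cordeiro and McCullagh (1991) for regression coefficients. In fixed effects probit panels, Fernández-Val (2009) found that the leading bias is proportional to the true coefficients, and that it cancels from marginal effects when there is no heterogeneity. Our proofs use the leave-one-out approximation of El Karoui et al. (2013) and Sur et al. (2019). To handle selection, we combine it with the cavity method (Talagrand, 2011) and with the fact that one observation changes a Gibbs distribution by a bounded factor (McSherry and Talwar, 2007).

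Section 2 gives the setup and Section 3 describes the estimator. Section 4 contains the main results. Section 5 treats non-sparse models and shows that the exponent $3/4$ is sharp. Section 6 concludes. All proofs are in the Appendices.

## 2 Setup

Let $(x_i,y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$, whose distribution may depend on $n$. The vector $X\in\mathbb R^p$ includes an intercept and is always observed, while $Y$ is observed only if $\delta=1$. The parameter of interest is $\theta_0=E(Y)$. We assume missingness at random with
$$
\Pr(\delta=1\mid X,Y)=G(\eta),\qquad \eta=X^T\phi_0 ,
$$
where $G$ is a known distribution function. Let $l_n(\phi)$ be the log-likelihood of the response indicators and $\hat\phi$ its maximizer. With $\hat\pi_i=G(x_i^T\hat\phi)$, the PS estimator $\hat\theta_{PS}$ solves
$$
\sum_{i=1}^n\frac{\delta_i}{\hat\pi_i}(y_i-\theta)=0. \tag{1}
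$$

Define the following functions, evaluated at $\eta$ when no argument is shown:
$$
g=\frac{G'}{G},\qquad \omega=\frac{(G')^2}{G(1-G)},\qquad \kappa=\frac{G''}{G'},\qquad s=\frac{(\delta-G)G'}{G(1-G)} .
$$
The score of one observation is $sX$, and the Fisher information is $J=E(\omega XX^T)$. Put
$$
a=J^{-1}E\{(Y-\theta_0)gX\},\qquad R=(Y-\theta_0)g-\omega\,a^TX,
$$
so that $E(RX)=0$. For fixed $p$, the influence function of $\hat\theta_{PS}$ is
$$
\psi=\frac{\delta(Y-\theta_0)}{G}-s\,a^TX .
$$
We write $\bar\psi=n^{-1}\sum_i\psi_i$ and $\sigma^2=E(\psi^2)$. The effect of overfitting will be described by the constant
$$
b=-\frac{E(R\kappa)}{2E(\omega)}. \tag{2}
$$

## 3 Propensity score estimation after Bayesian model selection

As in Sang, Goh and Kim (2018), let $X=(X_1,X_2,X_3)$. Here $X_1$ determines the response probability, $X_2$ contains further predictors of $Y$, and $X_3\in\mathbb R^{p_3}$ is irrelevant. Write $V=(X_1,X_2)$ and $\phi=(\phi_V,\phi_3)$, so that $\phi_0=(\phi_{0V},0)$.

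To isolate the effect of false positives, we include $V$ in every model. A model is then a vector $z\in\{0,1\}^{p_3}$ with $|z|=\sum_jz_j$ false positives. We restrict the prior to $|z|\le k$, where $1\le k\le p_3$, and measure the size of the search by
$$
r=k\log(ep_3/k)+\log^2n. \tag{3}
$$
The leading example is the Spike-and-Slab prior with a point mass spike,
$$
z_j\overset{ind}{\sim}\mathrm{Ber}(w)\ \text{ conditioned on }|z|\le k,\qquad
\phi_{3j}\mid z\overset{ind}{\sim}N(0,\nu_1z_j),\qquad \phi_V\sim N(0,\nu_1I), \tag{4}
$$
where $w\le1/2$, $1\le\nu_1\le n$, and $\phi_V$ is independent of $(z,\phi_3)$.

The estimator is computed in two steps.

*Step 1 (Model step).* Draw $z$ from its marginal posterior distribution under the likelihood $\exp\{l_n(\phi)\}$.

*Step 2 (Estimation step).* Compute the maximum likelihood estimator $\hat\phi_z$ in model $z$, and solve (1) with the resulting $\hat\pi_i$ to obtain $\hat\theta_z$.

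Let $x_{i,z}$ be $x_i$ with the coordinates outside the model set to zero, and let $\hat s_i$ be $s_i$ evaluated at the fitted index. We use the linearization variance estimator
$$
\hat\sigma_z^2=\min_{c}\ \frac1n\sum_{i=1}^n\Big\{\frac{\delta_i(y_i-\hat\theta_z)}{\hat\pi_i}-\hat s_i\,c^Tx_{i,z}\Big\}^2 .
$$
The *ordinary interval* is the normal confidence interval with centre $\hat\theta_z$ and standard error $\hat\sigma_z/\sqrt n$. It ignores the selection.

Let $(\hat\phi_o,\hat\theta_o)$ be the oracle estimators, which use only $V$. The likelihood ratio statistic of the false positives is
$$
\Lambda_z=2\{l_n(\hat\phi_z)-l_n(\hat\phi_o)\}.
$$

## 4 Asymptotic properties

In the following conditions, $K$ is a constant that does not depend on $n$.

**(A1)** The functions $\log G$ and $\log(1-G)$ are concave, with the value $-\infty$ allowed. The index $\eta$ lies in a fixed compact interval $\mathcal I$. On a neighbourhood of $\mathcal I$, $G$ is infinitely differentiable, $G'>0$, and both functions have negative second derivatives.

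**(A2)** The sub-Gaussian norms of $Y$ and of $e^TX$, for all unit vectors $e$, are at most $K$. The smallest eigenvalue of $E(XX^T)$ is at least $1/K$.

**(A3)** The vector $V$ has fixed dimension, contains the intercept, and satisfies $|V|\le K$. The vector $X_3$ is independent of $(V,Y,\delta)$ and has the same distribution as $-X_3$.

**(A4)** We have $r\le n^{1-1/K}$. Under the prior $\Pi$, $|z|\le k$, and $\phi_{3j}=0$ whenever $z_j=0$. Moreover,
$$
\Pi(|\phi_3|\le n^{-1})\ge e^{-Kr},\qquad \Pi(|\phi_V-\phi_{0V}|\le n^{-1}\mid z,\phi_3)\ge n^{-K}.
$$

The logistic, probit and complementary log-log links satisfy (A1) for every compact interval. The coordinates of $X_3$ may be dependent and non-Gaussian, and $p_3$ may be much larger than $n$. The prior (4) meets the requirements in (A4), because it gives probability at least $(ep_3/k)^{-k}$ to $z=0$. Probability statements below refer to the joint distribution of the data and $z$.

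**Theorem 1.** *Under (A1)–(A4), $\hat\phi_z$ exists and is unique with probability tending to one, and*
$$
\hat\theta_z-\theta_0=\bar\psi+b\,\frac{\Lambda_z}{n}+O_p\Big(\frac{r^2}{n^2}+\frac{\sqrt r}{n}\Big). \tag{5}
$$
*Furthermore, $\Lambda_z=O_p(r)$ and $\hat\sigma_z^2=\sigma^2+o_p(1)$.*

The proof is given in Appendix B. Under (A3), neither $\psi$ nor $b$ depends on $X_3$. Thus the prior, the number of candidates and their correlations enter the leading terms only through $\Lambda_z$. The next theorem identifies the links for which they do not enter at all.

**Theorem 2.**

1. *Fix $G$, $\phi_0$ and the distribution of $X$. Then $b=0$ for every bounded outcome if and only if $\kappa(\eta)$ is almost surely a linear function of $X$. In that case $b=0$ for every outcome satisfying (A2).*
2. *Suppose that $G$ has a smooth positive density on $\mathbb R$. Then $b=0$ for all $\phi_0$ and all bounded $(X,Y)$ if and only if $G$ is a normal distribution function.*

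The proof is given in Appendix C. For the probit link $\kappa(\eta)=-X^T\phi_0$, so $b=0$ follows from $E(RX)=0$. Theorems 1 and 2 and Lyapunov's theorem give the following oracle property.

**Corollary 1.** *Assume (A1)–(A4) with $G=\Phi$, and let $\liminf\sigma>0$. If $k\log(ep_3/k)=o(n^{3/4})$, then*
$$
\hat\theta_z-\hat\theta_o=o_p(n^{-1/2}),\qquad \sqrt n\,(\hat\theta_z-\theta_0)/\hat\sigma_z\overset{d}{\to}N(0,1).
$$

The corollary does not require selection consistency. We next show that the false positives do occur, and that they invalidate the ordinary interval for other links.

**Theorem 3.** *Assume (A1)–(A3) and $\liminf\sigma>0$. Use the prior (4) with $w=1/2$, $n^3\le p_3\le n^K$ and $k=\lfloor n^\beta\rfloor$, where $0<\beta<1$.*

1. *For some $c>0$, we have $|z|=k$ and $\Lambda_z\ge ck/\log n$ with probability tending to one.*
2. *If $\liminf|b|>0$, the coverage of the ordinary interval tends to the nominal level when $\beta<1/2$, and to zero when $\beta>1/2$.*
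3. *If $G=\Phi$, the coverage tends to the nominal level for every $\beta<3/4$.*

The proof is given in Appendix D. Restricting this prior to models of size $o(n)$ therefore ensures neither selection consistency nor valid inference.

For an example of the second case, let $U$ be uniform on $\{0,1,2\}$, $V=(1,U)$, $E(Y\mid U)=U$ and $\eta=-U\log3$, with the logistic link. Then $E(R\mid U)$ takes the values $(9/41)(1,-2,1)$, $\kappa$ takes the values $(0,1/2,4/5)$, and $E(\omega)=211/1200$. Hence $b=360/8651$, although the outcome regression is linear.

**Remark 1.** The following explanation is informal and is not used in the proofs. Irrelevant covariates add a nearly normal error, with some small variance $\lambda$, to the fitted index. Averaging $G$ over this error replaces $G(t)$ by approximately $G\{t+\lambda\kappa(t)/2\}$. The likelihood can undo the distortion by adjusting $\phi_V$ precisely when $\kappa(\eta)$ is linear in $V$.

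## 5 Propensity score estimation with all covariates

We now drop (A3) and fit the full model. The vector $\phi_0$ may be dense, and $Y$ may depend on all the covariates in any way. Let $Q=X^TJ^{-1}X$ denote the leverage.

**Theorem 4.** *Assume (A1), (A2) and $p\le n^{1-1/K}$. Then the variance estimator of the full model equals $\sigma^2+o_p(1)$, and*
$$
\hat\theta_{PS}-\theta_0=\bar\psi+\frac Bn+O_p\Big(\frac{p^2}{n^2}+\frac{\sqrt p}{n}\Big),\qquad B=-\frac12E(R\kappa Q).
$$
*Moreover, $|B-bp|\le C\{\mathrm{var}(Q)\}^{1/2}$. In particular, if $G=\Phi$, $\mathrm{var}(Q)=o(n)$ and $\liminf\sigma>0$, the ordinary interval is asymptotically valid for $p=o(n^{3/4})$.*

The proof is given in Appendix E. We have $\mathrm{var}(Q)=O(p)$ when the covariates are independent. The same holds when they satisfy a Poincaré inequality with a bounded constant, as does a standard normal vector conditioned on $\eta\in\mathcal I$.

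For the logistic link, $B$ is the bias term found by Su et al. (2023). Their remainder, like that of Lin et al. (2024), includes a term of order $(p/n)^{3/2}$. The sharper remainder in Theorem 4 is what carries the probit estimator beyond $n^{2/3}$.

**Remark 2.** The linear probability model $G(t)=t$, with $\mathcal I\subset(0,1)$, satisfies (A1) and has $\kappa=0$. When it is fitted by maximum likelihood, $B=0$ without any condition on $Q$. It falls outside the second part of Theorem 2 because its density is not positive everywhere.

The cancellation for the probit link does not extend to the next order.

**Theorem 5.** *Let $G=\Phi$ and $V=(1,\eta)$, with $\eta$ uniform on a nondegenerate compact interval. Let $X_3\sim N(0,I)$ be independent of $(V,Y,\delta)$. There are a smooth function $m$ and a constant $b_2>0$ with the following property. If $Y=m(\eta)+e$, with an independent error $e\sim N(0,1)$, and $n^{2/3}\le p\le n^{1-1/K}$, then*
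$$
\hat\theta_{PS}-\theta_0=\bar\psi+\{b_2+o_p(1)\}\frac{p^2}{n^2}+o_p(n^{-1/2}).
$$
*In particular, $p/n^{3/4}\to c\in(0,\infty)$ implies $\sqrt n(\hat\theta_{PS}-\theta_0)\overset{d}{\to}N(b_2c^2,\sigma^2)$.*

The proof is given in Appendix F. Fitting the full model is a special case of (A4), with $k=p_3$ and a prior concentrated on $z=(1,\ldots,1)$, $\phi_3=0$. Hence $o(n^{3/4})$ cannot be replaced by $O(n^{3/4})$ in Corollary 1 or in Theorem 4.

## 6 Discussion

The link function determines how much overfitting the PS estimator can absorb. Among smooth log-concave links on the real line, the critical exponent is $3/4$ for the probit link and $1/2$ for all the others. With a probit response model, valid inference requires only that the selected model keep the relevant covariates and not be too large.

These conclusions concern rates, and each assumes that its link is correctly specified. For the logistic link, $\kappa=1-2G$ is nearly linear over a short interval, so $b$ can be small when the response probabilities vary little. We have analysed an exact posterior draw of the model followed by a maximum likelihood refit. Continuous spikes, posterior draws of $\theta$, and deterministic selectors such as the LASSO are not covered. It is also open whether Theorem 1 holds without the symmetry of $X_3$.

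# Appendices

## A Leave-one-out lemmas

We treat two settings together. In the *selection setting*, the family of models is $\{z:|z|\le k\}$ and $r$ is given by (3). In the *fixed setting*, the only model is the full one and $r=p$. In both, there are at most $e^r$ models, each of dimension $O(r)$. Put $\epsilon=r/n$ and $\iota=E(\omega)$.

Positive constants $c,C$ may change from line to line. We write $U\prec u_n$, or $U=O_\prec(u_n)$, if $(E|U|^m)^{1/m}\le C_mu_n$ for every $m$. Such bounds can be added, averaged and multiplied.

**Concentration.** Let $\zeta_i$ be a function of observation $i$ with bounded sub-Gaussian norm. Bernstein's inequality and a union bound over nets and models (Vershynin, 2018, Sections 2.8 and 4.6) give, with probability at least $1-2e^{-t}$,
$$
\max_z\Big|\frac1n\sum_i\zeta_ix_{i,z}-E(\zeta X_z)\Big|\le C\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big). \tag{6}
$$
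For bounded $\zeta_i$, the same bound holds in operator norm with $x_{i,z}x_{i,z}^T$ in place of $x_{i,z}$. Both maxima are therefore $O_\prec(\sqrt\epsilon)$. Similarly, $\max_z|x_{i,z}|\prec\sqrt r$.

Call a sample *regular* if the Gram matrix $n^{-1}\sum_ix_{i,z}x_{i,z}^T$ of every model has its eigenvalues in $[c,C]$. Here and below, matrices are restricted to the coordinates of the model. A sample is regular with probability at least $1-Ce^{-cn}$, and then, for all numbers $e_i$,
$$
\Big|\frac1n\sum_ie_ix_{i,z}\Big|\le C\Big(\frac1n\sum_ie_i^2\Big)^{1/2}. \tag{7}
$$

**Truncation.** Let $\ell_i(u)$ be the log-likelihood ratio of $\delta_i$ at index $\eta_i+u$ against index $\eta_i$. Choose $\tau>0$ so that the closed $2\tau$-neighbourhood of $\mathcal I$ lies in the neighbourhood in (A1). Let $\chi:\mathbb R\to[-2\tau,2\tau]$ be smooth and compactly supported, with $\chi(u)=u$ for $|u|\le\tau$. Define
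$$
s_i(u)=\ell_i'(0)+\int_0^u\ell_i''\{\chi(t)\}\,dt .
$$
Then $s_i(u)=\ell_i'(u)$ for $|u|\le\tau$, we have $-C\le s_i'(u)\le-c$ for all $u$, and the higher derivatives are bounded. A function of $u$ written without its argument is evaluated at zero, and the subscript $i=1$ is often omitted.

Let $\Delta$ and $\Delta^-$ be the vectors supported on model $z$ that solve
$$
\sum_{i\ge1}s_i(x_i^T\Delta)x_{i,z}=0,\qquad \sum_{i\ge2}s_i(x_i^T\Delta^-)x_{i,z}=0. \tag{8}
$$
For regular samples they exist and are unique, by strong concavity. Put $u_i=x_i^T\Delta$ and
$$
H=-\frac1n\sum_{i\ge2}s_i'(x_i^T\Delta^-)x_{i,z}x_{i,z}^T,\qquad D=\frac1nH^{-1}x_{1,z},\qquad t=x_1^T\Delta^-,\qquad q=x_1^TD .
$$
Let $\tilde u$ be the unique solution of $\tilde u=t+qs_1(\tilde u)$.

If the full sample is not regular, set $\Delta=0$. If the reduced sample is not regular, set $\Delta^-=0$ and $H=J$. All quantities then have polynomially bounded moments. Irregular samples thus contribute exponentially small errors, which we omit.

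**Stability.** Suppose that $z$ is drawn from a distribution $\mu$ that depends symmetrically on the observations. Call the draw *stable* if $\mu(z)=\rho\,\mu^-(z)$ with $c\le\rho\le C$, for some distribution $\mu^-$ that does not depend on observation 1. The fixed setting is stable with $\rho=1$.

Let $E^-$ denote expectation when $z$ is drawn from $\mu^-$. Then $E(U)=E^-(\rho U)$, so $\prec$ has the same meaning under both laws. Under $E^-$, observation 1 is independent of the $\sigma$-field $\mathcal F$ generated by $z$ and the other observations. Hence, for an $\mathcal F$-measurable vector $h$,
$$
|h|\prec u_n\quad\text{implies}\quad x_1^Th\prec u_n. \tag{9}
$$

Finally, call $F_i(u)=F(x_i,y_i,\delta_i;u)$ *admissible* if
$$
F_i(0)=0,\qquad E(F_i'x_i)=0,\qquad \sup_u|F_i^{(j)}(u)|\le C_jA_i\quad(j\ge0),
$$
where $A_i$ has bounded sub-Gaussian norm. For such $F$, write
$$
W=\frac1n\sum_{i\ge1}F_i(u_i),\qquad W^-=\frac1n\sum_{i\ge2}F_i(x_i^T\Delta^-).
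$$

**Lemma 1.** *For a stable draw, the following hold.*

*(a) The quantities $|\Delta|$, $|\Delta^-|$, $t$ and $u_i$ are $O_\prec(\sqrt\epsilon)$. Also, $q\prec\epsilon$ and $|D|\prec\sqrt r/n$.*

*(b) $|\Delta-\Delta^--s_1(\tilde u)D|\prec\epsilon/n$ and $u_1-\tilde u\prec\epsilon^2/\sqrt r$.*

*(c) For admissible $F$, we have $W-W^-\prec\sqrt\epsilon/n$ and*
$$
F_1(u_1)=F't+F'sq+\tfrac12F''t^2+(F's'+F''s)qt+\tfrac16F'''t^3+O_\prec(\epsilon^2). \tag{10}
$$

*(d) $\max_i|u_i|=o_p(1)$. Outside an event whose probability decays faster than any power of $n$, $\max_i|u_i|<\tau$ and $\phi_0+\Delta$ is the unique maximum likelihood estimator in model $z$.*

*Proof.* Let $\Psi(h)=n^{-1}\sum_is_i(x_i^Th)x_{i,z}$. Strong concavity gives $|h-\Delta|\le C|\Psi(h)|$ for every $h$ supported on the model. Taking $h=0$ and using (6) bounds $\Delta$, and $\Delta^-$ is bounded in the same way. The bound on $t$ follows from (9), and those on $q$ and $D$ follow from $\|H^{-1}\|\le C$. Since $s_1$ is decreasing, $|\tilde u-t|\le q|s_1(t)|\prec\epsilon$.

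Now take $h=\Delta^-+s_1(\tilde u)D$, for which $x_1^Th=\tilde u$. Expand the terms $i\ge2$ of $\Psi(h)$ about $\Delta^-$. The constant term vanishes by (8). The linear term is $-s_1(\tilde u)HD$, which cancels the term $i=1$. By (9), $x_i^TD\prec\sqrt r/n$ for $i\ge2$. Hence (7) gives
$$
|\Psi(h)|\le Cs_1(\tilde u)^2\Big\{\frac1n\sum_{i\ge2}(x_i^TD)^4\Big\}^{1/2}\prec\frac{r}{n^2}.
$$
This proves (b). It follows that $u_1\prec\sqrt\epsilon$, and by exchangeability the same holds for every $u_i$.

Part (d) follows from Markov's inequality with a high moment, since $\epsilon\le n^{-1/K}$. Indeed, when $\max_i|u_i|<\tau$, the point $\phi_0+\Delta$ is a strict local maximizer of the concave function $l_n$ on the model.

For (c), part (b) gives $x_i^T(\Delta-\Delta^-)\prec\sqrt r/n$ for $i\ge2$, and so $x_i^T\Delta^-\prec\sqrt\epsilon$. By Taylor expansion,
$$
W-W^-=\frac1nF_1(u_1)+\Gamma^T(\Delta-\Delta^-)+O_\prec\Big(\frac\epsilon n\Big),\qquad \Gamma=\frac1n\sum_{i\ge2}F_i'(x_i^T\Delta^-)x_{i,z}.
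$$
Admissibility, (6) and (7) give $|\Gamma|\prec\sqrt\epsilon$. Thus $\Gamma^TD\prec\sqrt\epsilon/n$ by (9), and the bound on $W-W^-$ follows from (b). Finally, $u_1=t+qs+qs't+O_\prec(\epsilon^2)$, which gives (10). ∎

For $|u|\le2\tau$, define
$$
f_i(u)=\frac{\delta_i(y_i-\theta_0)}{G(\eta_i+u)}-(a^Tx_i)\ell_i'(u),
$$
so that $f_i(0)=\psi_i$. Under (A3), $J$ is block diagonal and $a$ is supported on the coordinates of $V$. Thus $a$ is supported on the fitted model in both settings.

**Lemma 2.** *We have $E(s^2\mid X)=-E(s'\mid X)=\omega$ and*
$$
E(ss'+\tfrac12s''\mid X)=-\tfrac12\omega\kappa,\qquad E(f'\mid X,Y)=-R,\qquad E(f's+\tfrac12f''\mid X,Y)=-\tfrac12R\kappa. \tag{11}
$$
*For a stable draw, $\hat\sigma_z^2=\sigma^2+o_p(1)$ and*
$$
\hat\theta_z-\theta_0=\{1+O_p(\epsilon+n^{-1/2})\}\,\frac1n\sum_if_i(u_i). \tag{12}
$$

*Proof.* Let $P=G$ if $\delta=1$ and $P=1-G$ if $\delta=0$, so that $s=P'/P$. Differentiation gives
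$$
s'=\frac{P''}{P}-s^2,\qquad 2ss'+s''=\frac{P'''}{P}-\frac{P'P''}{P^2}.
$$
Multiplying by $P$ and summing over $\delta$ proves the identities for $s$. Those for $f$ then follow from
$$
G\,(1/G)'=-g,\qquad G\{(1/G)'g+\tfrac12(1/G)''\}=-\frac{G''}{2G}=-\tfrac12g\kappa .
$$

By Lemma 1(d) and the score equation, $\sum_i\delta_i(y_i-\theta_0)/\hat\pi_i=\sum_if_i(u_i)$ with probability tending to one. Since $E(f'X)=0$, Taylor expansion, (6) and Lemma 1(a) give $n^{-1}\sum_if_i(u_i)=\bar\psi+O_p(\epsilon)$. Repeating this argument with $y_i-\theta_0$ replaced by 1, and $a$ by $J^{-1}E(gX)$, gives $n^{-1}\sum_i\delta_i/\hat\pi_i=1+O_p(\epsilon+n^{-1/2})$. This proves (12) and the consistency of $\hat\theta_z$.

Let $\hat\psi_i=\delta_i(y_i-\hat\theta_z)/\hat\pi_i-\hat s_ia^Tx_i$. By Lemma 1(d), $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1)$, and $c\le|\hat s_i|\le C$ for all $i$ with probability tending to one. By the least squares formula,
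$$
0\le\frac1n\sum_i\hat\psi_i^2-\hat\sigma_z^2\le C\Big|\frac1n\sum_i\hat\psi_i\hat s_ix_{i,z}\Big|^2 .
$$
The right side is $o_p(1)$ by (7), (6) and $E(\psi sX)=E(RX)=0$. ∎

## B Proof of Theorem 1

We first replace the posterior draw by a stable draw. We then compute the conditional contribution of one observation, and choose $F$ so that this contribution vanishes.

Write $\phi-\phi_0=\Delta^*=(\alpha^*,\gamma^*)$, and let $J_V=E(\omega VV^T)$. Put $\bar\epsilon=\epsilon+\sqrt{(\log n)/n}$, so that $\epsilon\le\bar\epsilon\le2\sqrt\epsilon$. Define
$$
\mathcal L(\Delta^*)=\sum_i\ell_i(x_i^T\Delta^*),\qquad \tilde{\mathcal L}(\Delta^*)=\sum_i\ell_i\{\chi(x_i^T\Delta^*)\},\qquad \mathcal A=\{\max_i|x_i^T\Delta^*|\le\tau\},
$$
$$
\Theta_1=\{|\alpha^*|\le M_1\sqrt\epsilon,\ |\gamma^*|\le M_1\sqrt\epsilon\},\qquad \Theta_2=\Theta_1\cap\{|\alpha^*|\le M_2\bar\epsilon\}.
$$

**Lemma 3.** *For suitable constants $M_1,M_2$, the total variation distance between the posterior and the probability measure $\tilde\Pi\propto1_{\Theta_2}e^{\tilde{\mathcal L}}\,d\Pi$ is $o_p(1)$. The posterior probability of $\mathcal A$ is $1-o_p(1)$.*

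*Proof.* We change the posterior three times.

*Restriction to $\Theta_1$.* By (A1), $\ell_i(u)\le s_iu-c\min(u^2,1)$ for all $u$. By (A2) and the Paley–Zygmund inequality, there is $c_1>0$ with $\Pr(|e^TX|\ge c_1)\ge2c_1$ for every unit vector $e$. Within one model, the sets $\{x:|e^Tx|\ge c_1\}$ form a VC class of dimension $O(r)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt\epsilon)$ (Vershynin, 2018, Section 8.3).

Apply the bounded differences inequality and a union bound over models. With probability tending to one, every unit vector $e$ supported on a model satisfies $|e^Tx_i|\ge c_1$ for at least $c_1n$ indices. Together with (6), this gives, for large $M_1$,
$$
\mathcal L(\Delta^*)\le CM_1r-cM_1^2r\le-cM_1^2r/2
$$
on the sphere $|\Delta^*|=M_1\sqrt\epsilon$ in every model. By concavity, the bound also holds outside the sphere.

For a regular sample, $\mathcal L\ge-C$ on $\{|\Delta^*|\le2/n\}$, and this set has prior probability at least $e^{-2Kr}$. Hence $\Theta_1$ has posterior probability $1-o_p(1)$ when $M_1$ is large.

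*Truncation of the likelihood.* Consider the two probability measures proportional to $1_{\Theta_1}e^{\mathcal L}d\Pi$ and $1_{\Theta_1}e^{\tilde{\mathcal L}}d\Pi$. In either one, delete the factor of observation $i$ and renormalize. Let $\varpi_i$ be the resulting mass of $\{|x_i^T\Delta^*|>\tau\}$. Independence and (A2) give $E(\varpi_i)\le2e^{-c/\epsilon}$.

The deleted factor is at most $C$ everywhere and at least $c$ outside this set. After it is restored, the mass of the set is at most $\min\{1,C\varpi_i/(1-\varpi_i)\}\le C'\varpi_i$. Summing over $i$ shows that both measures give mass $1-o_p(1)$ to $\mathcal A$. They are proportional on $\mathcal A$, so their distance is $o_p(1)$.

*Restriction to $\Theta_2$.* Let $v_i$ be the $V$-part of $x_i$. With probability tending to one, uniformly over $\Theta_1$ and over models,
$$
\nabla_{\alpha^*}\tilde{\mathcal L}=\sum_iv_i\big[s_i+s_i'x_i^T\Delta^*+O\{(x_i^T\Delta^*)^2\}\big]=-nJ_V\alpha^*+O(n\bar\epsilon). \tag{13}
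$$
Here we used $|v_i|\le K$, Hoeffding's inequality for the first term, and the matrix form of (6) for the second. Integration gives
$$
\tilde{\mathcal L}(\alpha^*,\gamma^*)-\tilde{\mathcal L}(0,\gamma^*)=-\tfrac n2\alpha^{*T}J_V\alpha^*+O(n\bar\epsilon|\alpha^*|).
$$
This is at least $-C$ when $|\alpha^*|\le1/n$. For large $M_2$, it is at most $-cM_2^2\log n$ when $|\alpha^*|>M_2\bar\epsilon$. By (A4), the conditional mass of the latter set given $(z,\gamma^*)$ is at most $Cn^{K-cM_2^2}$, which tends to zero. ∎

From now on we may draw $z$ from the marginal distribution $\mu$ of $\tilde\Pi$. Delete the factor of observation 1 from $\tilde\Pi$ and renormalize. For the resulting measure, let $\mu^-$ be the marginal distribution of $z$, let $\langle\cdot\rangle$ denote the mean, and let $\langle\cdot\rangle_z$ denote the conditional mean given $z$. Then
$$
\rho=\frac{\langle L\rangle_z}{\langle L\rangle},\qquad L=\exp[\ell_1\{\chi(x_1^T\Delta^*)\}]\in[c,C]. \tag{14}
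$$
The draw is therefore stable, and Lemmas 1 and 2 apply.

Write $x_1=(v,\xi)$, $\Delta^-=(\alpha,\gamma)$ and $\Sigma=E(X_3X_3^T)$. Let $q_0$ be $q$ computed with $v$ replaced by zero. Then
$$
|\alpha|\prec\epsilon+n^{-1/2},\qquad q-q_0\prec n^{-1}. \tag{15}
$$
For the first bound, expand the $V$-block of the second equation in (8) as in (13). This gives $0=O_\prec(n^{-1/2})-J_V\alpha+O_\prec(\epsilon)$. The second bound holds because $v$ and $H^{-1}$ are bounded and, under $E^-$, $\xi$ is sub-Gaussian and independent of both. These arguments also apply in the fixed setting under (A3).

**Lemma 4.** *Let $F$ be admissible and depend on the observation only through $(V,Y,\delta)$. Put $\bar q=E^-(q_0\mid\mathcal F)$ and $d_z=\langle\gamma^*\rangle_z-\langle\gamma^*\rangle$. Then*
$$
E^-\{\rho F_1(u_1)\mid\mathcal F\}=E(F's)\,(\bar q+\gamma^T\Sigma d_z)+\tfrac12E(F'')\,\gamma^T\Sigma\gamma+O_\prec(\bar\epsilon^2). \tag{16}
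$$

*Proof.* The words even and odd refer to the map $\xi\mapsto-\xi$. On $\Theta_2$,
$$
L=1+s\,\xi^T\gamma^*+\big\{s\,v^T\alpha^*+\tfrac12(s^2+s')(\xi^T\gamma^*)^2\big\}+O\big(\bar\epsilon^2+\bar\epsilon|\xi^T\gamma^*|+|\xi^T\gamma^*|^3\big).
$$
Both averages in (14) are taken with respect to $\mathcal F$-measurable probability measures on $\Theta_2$. By Jensen's inequality, either average of $|\xi^T\gamma^*|^j$ is $O_\prec(\epsilon^{j/2})$. Since $\langle L\rangle\ge c$, we can expand the ratio as
$$
\rho=1+\rho_1+\rho_2+O_\prec(\bar\epsilon\sqrt\epsilon),\qquad \rho_1=s\,\xi^Td_z .
$$
Here $\rho_1\prec\sqrt\epsilon$ is odd and $\rho_2\prec\bar\epsilon$ is even.

By (10) and (15), $F_1(u_1)=T_1+T_2+T_3+O_\prec(\bar\epsilon^2)$, where
$$
\begin{aligned}
T_1&=F'\xi^T\gamma,\\
T_2&=F'v^T\alpha+F'sq_0+\tfrac12F''(\xi^T\gamma)^2,\\
T_3&=\{F''v^T\alpha+(F's'+F''s)q_0\}\,\xi^T\gamma+\tfrac16F'''(\xi^T\gamma)^3 .
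\end{aligned}
$$
The terms $T_1\prec\sqrt\epsilon$ and $T_3\prec\bar\epsilon\sqrt\epsilon$ are odd, and $T_2\prec\bar\epsilon$ is even. Multiplying the two expansions gives
$$
\rho F_1(u_1)=(T_2+\rho_1T_1)+(T_1+T_3+\rho_1T_2+\rho_2T_1)+O_\prec(\bar\epsilon^2).
$$
The second bracket is odd, so its conditional mean is zero by (A3). The conditional mean of the first bracket is the expression in (16), because $E(F'v)=0$ and $\xi$ is independent of $(v,y_1,\delta_1)$. ∎

We do not need to evaluate $\bar q$, $\gamma$ or $d_z$, which depend on the prior. Instead we make both coefficients in (16) vanish. Put $c_0=E(f's)/\iota-2b$, and let $F_i$ be the function
$$
u\mapsto f_i(u)-f_i(0)-2b\,\ell_i(u)-c_0\,u\,\ell_i'(u) \tag{17}
$$
evaluated at $\chi(u)$. Then $F'=f'-(2b+c_0)s$ and $F''=f''-2(b+c_0)s'$. By (11) and (2), $F$ is admissible and
$$
E(F's)=0,\qquad E(F'')=E(f'')+2E(f's)-2b\iota=0. \tag{18}
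$$
Exchangeability, Lemma 1(c) and Lemma 4 now give
$$
\begin{aligned}
E(W^2)=E\{F_1(u_1)W\}&=E^-\big[W^-E^-\{\rho F_1(u_1)\mid\mathcal F\}\big]+O(\epsilon/n)\\
&\le C\bar\epsilon^2\{E(W^2)\}^{1/2}+C\epsilon/n .
\end{aligned}
$$
Since $r\ge\log^2n$, it follows that $W=O_p(\epsilon^2+\sqrt r/n)$.

On the event in Lemma 1(d), the score equation gives $\sum_iu_i\ell_i'(u_i)=0$. On the same event,
$$
0\le\sum_i\ell_i(u_i)\le\sum_is_iu_i=O_p(r).
$$
The same bound for the fixed model $V$ gives $l_n(\hat\phi_o)-l_n(\phi_0)=O_p(1)$. Thus $\Lambda_z=2\sum_i\ell_i(u_i)+O_p(1)=O_p(r)$. Summing (17) over $i$, we obtain
$$
\frac1n\sum_if_i(u_i)=\bar\psi+b\frac{\Lambda_z}{n}+W+O_p(n^{-1}).
$$
The right side is $O_p(\epsilon+n^{-1/2})$, so the factor in (12) adds an error of order $O_p(\epsilon^2+n^{-1})$. This proves (5). The remaining claims follow from Lemmas 1(d) and 2. ∎

## C Proof of Theorem 2

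Let $\kappa_\perp=\kappa-X^TJ^{-1}E(\omega\kappa X)$, so that $E(\omega\kappa_\perp X)=0$. Since $E(RX)=0$,
$$
E(R\kappa)=E(R\kappa_\perp)=\mathrm{cov}(Y,g\kappa_\perp).
$$
If $\kappa(\eta)$ is linear in $X$, then $\kappa_\perp=0$ and $b=0$. Conversely, suppose that the covariance vanishes whenever $Y$ is a bounded function of $X$. Then $g\kappa_\perp$ equals a constant $c_*$ almost surely. Because $X$ contains an intercept, $0=E(\omega\kappa_\perp)=c_*E(\omega/g)$. Hence $c_*=0$ and $\kappa_\perp=0$. This proves the first part.

If $G$ is normal, then $\kappa$ is affine and $b=0$. For the converse, apply the first part to $X=(1,\eta)$ with $\eta$ uniform on $[-j,j]$, for each $j\ge1$. It follows that $\kappa=(\log G')'$ is affine on $\mathbb R$. Thus $\log G'$ is a polynomial of degree at most two. As $G'$ is a probability density, it is normal. ∎

## D Proof of Theorem 3

Here $r\asymp k\log n$, and the prior is uniform on the models with $|z|\le k$.

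*The size of the model.* Let $\mathcal M_m$ be the sum of $\int e^{\mathcal L}\,d\Pi(\phi\mid z)$ over models with $|z|=m$. Let $\mathcal M_m'$ be the same sum with the integrals restricted to $\mathcal A$.

Start from a point of $\mathcal A$ and add one coefficient of absolute value at most $1/n$. For a regular sample, this changes each index by at most $Cn^{-1/2}$ and changes $\mathcal L$ by at most $C$. The slab gives such coefficients probability at least $cn^{-3/2}$. Counting pairs of nested models, we obtain
$$
(m+1)\mathcal M_{m+1}\ge c(p_3-m)n^{-3/2}\mathcal M_m',\qquad m<k .
$$
Since $p_3\ge n^3$, this gives $\mathcal M_m'\le Cn^{-1/2}\mathcal M_{m+1}$. The posterior probability of $\mathcal A\cap\{|z|<k\}$ is therefore at most $Cn^{-1/2}$. By Lemma 3, $\Pr(|z|=k)\to1$.

*The likelihood ratio.* We work with the stable draw of Appendix B and take $F_i(u)=\chi(u)\ell_i'\{\chi(u)\}$. This function is admissible, with $E(F's)=\iota$ and $E(F'')=-2\iota$. By the score equation, $W=0$ outside the exceptional event of Lemma 1(d).

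We have $\bar q\ge c|z|/n$ and $|d_z|\le C\sqrt\epsilon$. Let $\varsigma=c_2k/\sqrt{nr}$, with $c_2$ a small constant. If $|z|=k$ and $|\Delta^-|\le2\varsigma$, the main term of (16) is at least
$$
ck/n-C\varsigma\sqrt\epsilon\ge ck/(2n).
$$
Put $\zeta=1\{|z|=k\}(2-|\Delta|/\varsigma)_+$, and define $\zeta^-$ in the same way from $\Delta^-$. By Lemma 1, $\zeta-\zeta^-\prec\sqrt r/(n\varsigma)$, which tends to zero. Exchangeability and (16) give
$$
o\Big(\frac kn\Big)=E(W\zeta)=E\{F_1(u_1)\zeta\}\ge\frac{ck}{2n}E^-(\zeta^-)-C\Big(\bar\epsilon^2+\frac{r^{3/2}}{nk}\Big).
$$
The last term is $o(k/n)$. Hence $E^-(\zeta^-)\to0$, and so $E(\zeta)\to0$. It follows that $|\Delta|>\varsigma$ with probability tending to one. Taylor expansion at the maximizer gives $\sum_i\ell_i(u_i)\ge cn|\Delta|^2$. Therefore $\Lambda_z\ge ck^2/r-O_p(1)$, which proves the first part.

If $\beta<1/2$, all terms after $\bar\psi$ in (5) are $o_p(n^{-1/2})$. If $\beta>1/2$ and $\liminf|b|>0$, then $|b|\Lambda_z/n\ge ck/(n\log n)$ with probability tending to one. This dominates both $n^{-1/2}$ and the remainder in (5), while $\hat\sigma_z=O_p(1)$. The second part follows, and the third is a case of Corollary 1. ∎

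## E Proof of Theorem 4

We are in the fixed setting, with $\epsilon=p/n$. The estimator is invariant under invertible linear maps of $X$, so we may assume that $J=I$. Let $\bar S=n^{-1}\sum_is_ix_i$ and $H^+=-n^{-1}\sum_is_i'(u_i)x_ix_i^T$.

We prove several bounds for $(\Delta,H^+)$. Applied to a sample of size $n-1$, each also holds for $(\Delta^-,H)$, with $\bar S$ replaced by $\bar S^-=n^{-1}\sum_{i\ge2}s_ix_i$. The factor $n/(n-1)$ is absorbed in the errors. Below, $M$ is any deterministic matrix with $\|M\|\le C$.

*First-order bounds.* We claim that
$$
|\Delta-\bar S|\prec\epsilon,\qquad \|H^+-I\|_F\prec\sqrt{p\epsilon}. \tag{19}
$$
Let $H_0=-n^{-1}\sum_is_i'x_ix_i^T$, so that $\|H_0-I\|\prec\sqrt\epsilon$. Expanding (8) and using (7) gives
$$
|\bar S-H_0\Delta|\le C\Big(\frac1n\sum_iu_i^4\Big)^{1/2}\prec\epsilon,
$$
which proves the first bound. The design matrix has operator norm $O(\sqrt n)$, so $\|H^+-H_0\|_F^2\le Cn^{-1}\sum_iu_i^2|x_i|^2\prec p\epsilon$. This proves the second.

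*Cubic terms.* If $\zeta\prec1$ depends only on observation 1, then
$$
E(\zeta t\,x_1^TMx_1)=O(p\epsilon),\qquad E(\zeta t\,x_1^TMH^{-1}x_1)=O(p\epsilon),\qquad E(\zeta t^3)=O(\epsilon^2). \tag{20}
$$
To see this, note that $M(H^{-1}-I)$ has nuclear norm $O_\prec(p\sqrt\epsilon)$ by (19). Its singular value decomposition and the independence of $x_1$ give $x_1^TM(H^{-1}-I)x_1\prec p\sqrt\epsilon$. Also, $t-x_1^T\bar S^-\prec\epsilon$ by (9) and (19).

Within the stated errors, we may therefore replace $H^{-1}$ by $I$ and $t$ by $x_1^T\bar S^-$. Given observation 1, the latter is a sum of independent centred variables. Its mean is zero and its third moment is $O(|x_1|^3/n^2)$. This proves (20).

*Quadratic terms.* We next show that
$$
E\,\mathrm{tr}\{M(H^+)^{-1}\}=\mathrm{tr}(M)+O(p\epsilon),\qquad E(\Delta^TM\Delta)=\frac{\mathrm{tr}(M)}n+O(\epsilon^2). \tag{21}
$$
By (19), $(H^+)^{-1}$ differs from $I-(H^+-I)$ by a matrix of nuclear norm $O_\prec(p\epsilon)$. By exchangeability and (20),
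$$
E\,\mathrm{tr}\{M(H^+-I)\}=-E[\{s_1'(u_1)-s'\}x_1^TMx_1]=-E(s''t\,x_1^TMx_1)+O(p\epsilon)=O(p\epsilon).
$$
This proves the first claim.

For the second, we may take $M$ symmetric. By (19),
$$
\Delta^TM\Delta=2\bar S^TM\Delta-\bar S^TM\bar S+O_\prec(\epsilon^2),
$$
and $E(\bar S^TM\bar S)=\mathrm{tr}(M)/n$. Exchangeability, $E(sx_1)=0$ and Lemma 1(b) give
$$
E(\bar S^TM\Delta)=E\{s\,x_1^TM(\Delta-\Delta^-)\}=\frac1nE\{s(s+s't)\,x_1^TMH^{-1}x_1\}+O(\epsilon^2).
$$
By $E(s^2x_1x_1^T)=I$, the first claim and (20), this equals $\mathrm{tr}(M)/n+O(\epsilon^2)$. This proves (21).

*Conclusion.* Let $F_i(u)=f_i\{\chi(u)\}-f_i(0)$, which is admissible. Take expectations in (10). The first term has mean zero, and the two cubic terms have mean $O(\epsilon^2)$ by (20). For the two remaining terms, use independence and (21) with $M=E(f'sXX^T)$ and $M=E(f''XX^T)$. By (11),
$$
E(W)=\frac1nE\{(f's+\tfrac12f'')|X|^2\}+O(\epsilon^2)=\frac Bn+O(\epsilon^2).
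$$
For any admissible $F$ in the fixed setting, the Efron–Stein inequality and Lemma 1(c) give
$$
\mathrm{var}(W)\le nE\{(W-W^-)^2\}=O(\epsilon/n). \tag{22}
$$
The expansion and the claim about the variance estimator now follow from Lemmas 1(d) and 2.

Finally, $E(\omega Q)=p$ and $E(R\kappa/2+b\omega)=0$. Hence $B-bp=-\mathrm{cov}(R\kappa/2+b\omega,\,Q)$, and the Cauchy–Schwarz inequality completes the proof. ∎

## F Proof of Theorem 5

We use the fixed setting, with the notation $x_1=(v,\xi)$, $\Delta^-=(\alpha,\gamma)$ and $q_0$ of Appendix B. For now, let $m$ be any function that is bounded on the support of $\eta$. Let $F$ be given by (17) with $b=0$. Then $n^{-1}\sum_if_i(u_i)=\bar\psi+W$ with probability tending to one. By (12) and (22), it suffices to evaluate $E(W)$ up to $o(\epsilon^2)$. Note that $n^{-1}=o(\epsilon^2)$, since $p\ge n^{2/3}$.

*First-order values.* Let $\lambda=\epsilon/\iota$. We claim that, in probability,
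$$
q_0/\lambda\to1,\qquad |\gamma|^2/\lambda\to1,\qquad \alpha/\lambda\to\phi_{0V}/2 . \tag{23}
$$
These ratios have bounded moments of all orders, by Lemma 1 and (15). The convergence will therefore hold in every moment.

The $X_3$-block of $J$ is $\iota I$. The proof of (20), together with (15), gives $q_0=|\xi|^2/(n\iota)+O_\prec(\epsilon^{3/2})$, which proves the first limit. By (19), $\gamma=(n\iota)^{-1}\sum_{i\ge2}s_i\xi_i+O_\prec(\epsilon)$, where $\xi_i$ is the $X_3$-part of $x_i$. Given the $s_i$, the sum is normal with covariance $(\sum_{i\ge2} s_i^2)I$. This proves the second limit.

For the third, exchangeability in (8) gives $E\{v\,s_1(u_1)\}=0$. Insert the expansion
$$
s_1(u_1)=s+s'(t+qs)+\tfrac12s''t^2+O_\prec(\epsilon^{3/2}).
$$
The first two limits, (11) and $\kappa=-\eta$ yield
$$
J_VE(\alpha)=\lambda E\{V(ss'+\tfrac12s'')\}+o(\epsilon)=\tfrac12\lambda J_V\phi_{0V}+o(\epsilon).
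$$
By Lemma 1(b) and (9), each coordinate of $\Delta-\Delta^-$ is $O_\prec(n^{-1})$. The Efron–Stein inequality, applied with sample size $n-1$, shows that each coordinate of $\alpha$ has variance $O(n^{-1})=o(\epsilon^2)$. This proves (23).

*The second-order mean.* The equation $\tilde u=t+qs_1(\tilde u)$ gives
$$
F_1(\tilde u)=F_1(t)+q\,(s_1F_1')(t)+\tfrac12q^2(s_1^2F_1')'(t)+O_\prec(\epsilon^3).
$$
By Lemma 1(b) and (15), replacing $u_1$ by $\tilde u$ and $q$ by $q_0$ changes the mean by $o(\epsilon^2)$. Expand in $t=v^T\alpha+\xi^T\gamma$. The terms that are odd in $\xi$ have mean zero. So do the terms of order $\epsilon$, by (18) and $E(F'v)=0$. Up to $O_\prec(\epsilon^{5/2})$, what remains is
$$
\tfrac12F''(v^T\alpha)^2+\tfrac12F'''(v^T\alpha)(\xi^T\gamma)^2+\tfrac1{24}F''''(\xi^T\gamma)^4
+q_0\big\{(sF')'v^T\alpha+\tfrac12(sF')''(\xi^T\gamma)^2\big\}+\tfrac12q_0^2(s^2F')' .
$$
By (23) and the normality of $\xi$, we obtain $E(W)=\lambda^2E(\mathcal TF)+o(\epsilon^2)$, where
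$$
\mathcal TF=\tfrac18(\eta^2F''+2\eta F'''+F'''')+\tfrac12\{\eta(sF')'+(sF')''\}+\tfrac12(s^2F')' .
$$

*The constant is not zero.* Let $h=1/\Phi$. On $\{\delta=1\}$ we have $s=g$. From $h'=-gh$ and $g'=-g(\eta+g)$, we find
$$
\begin{aligned}
h''/h&=\eta g+2g^2, & (gh')'/h&=2\eta g^2+3g^3,\\
h'''/h&=(1-\eta^2)g-6\eta g^2-6g^3, & (gh')''/h&=(2-4\eta^2)g^2-15\eta g^3-12g^4,\\
h''''/h&=(\eta^3-3\eta)g+(14\eta^2-8)g^2+36\eta g^3+24g^4, & (g^2h')'/h&=3\eta g^3+4g^4 .
\end{aligned}
$$
The term $\delta(Y-\theta_0)h(\eta+u)$ of $F$ therefore contributes
$$
E\big[(Y-\theta_0)\{-\tfrac18\eta g-\tfrac12g^2(\eta+g)(\eta+2g)\}\big]
$$
to $E(\mathcal TF)$. The other terms contribute a linear function of $a$ and $c_0$, with coefficients that depend only on the distribution of $\eta$. Restricting $a$ to its $V$-block, we have
$$
a=J_V^{-1}E\{(Y-\theta_0)gV\},\qquad \iota c_0=-E\{(Y-\theta_0)g^2\}-a^TE(Vss').
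$$
Hence $E(\mathcal TF)=\mathrm{cov}\{Y,m_*(\eta)\}$, where
$$
m_*(t)=(d_0+d_1t)g(t)+d_2g(t)^2-\tfrac12g(t)^2\{t+g(t)\}\{t+2g(t)\}
$$
and the constants $d_0,d_1,d_2$ do not depend on the outcome.

Suppose that $m_*$ is constant on an interval. It is analytic, so it is constant on $\mathbb R$. As $t\to\infty$, $g(t)$ decays faster than any power of $t$, so the constant is zero. Dividing by $g(t)$ and letting $t\to\infty$ gives $d_0=d_1=0$. Then $\{t+g(t)\}\{t+2g(t)\}=2d_2$ for all $t$, which is impossible.

Thus $\mathrm{var}\{m_*(\eta)\}>0$. Taking $m=m_*$ proves the theorem with $b_2=\mathrm{var}\{m_*(\eta)\}/\iota^2$. ∎
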